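# The price of loss flatness: sharp rates at which the flattest networks expand their representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima have been linked to compressed representations through upper bounds on local sensitivity. We ask whether the two properties are compatible: if a deep ReLU network computes a given target and its sharpness is within $\varepsilon$ of the least possible value, how compressed can its features be? For every nonconstant target, we show that the maximum local sensitivity (MLS) of every hidden layer must diverge as $\varepsilon\to0$. For the penultimate layer we determine the optimal rate, and exactly two rates occur. If the target only moves along rays from its geometric median, as every scalar target does, the least MLS is asymptotic to an explicit constant times $\varepsilon^{-1/4}$. For every other target it has order $\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$. For scalar targets, the least root-mean-square sensitivity of the features is asymptotic to the MLS of the target divided by $2\sqrt\varepsilon$. The results concern the population quadratic loss, involve no weight norms, and are attained at a fixed depth.

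## 1 Introduction

The trace of the loss Hessian, or sharpness, describes the geometry of a minimum in parameter space. Several works suggest that it also describes what the network represents. Achille and Soatto (2018) connect flat minima to invariant features, and Ma and Ying (2021) bound input gradients by parameter gradients. Chen, Recanatesi and Shea-Brown (2026) develop the latter argument into upper bounds on the local volumetric ratio (LVR) and the maximum local sensitivity (MLS). They propose that compression of representations is what sharpness measures. Their bound for hidden features, however, contains a weight norm, and it is vacuous when the feature layer is wider than the output.

Exact descriptions of flattest minima are available in other settings. Flattest linear networks spread their gain evenly across layers (Mulayoff and Michaeli, 2020; see also arXiv:2612.07630). Flattest nonlinear networks can memorize (Wen et al., 2023) or can be forced to generalize (Vardhan et al., 2026). To our knowledge, no earlier work determines how much feature sensitivity a nonlinear network must accept in order to be flat.

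We fix the function that the network computes, so that all competitors generalize equally well, and solve this problem near the least sharpness. Our contributions are as follows.

1. **Expansion at every layer.** A small excess sharpness gives *lower* bounds on the sensitivity and the volumetric ratios of hidden layers (Proposition 3.1).
2. **An exact law for radial targets.** For a class that contains all scalar targets, we find the least penultimate-layer MLS, including its leading constant (Theorem 3.3).
3. **A second law for all other targets.** Here the order is $\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$, and the logarithmic factor is necessary (Theorem 3.4).
4. **An uncertainty principle.** For scalar targets, excess sharpness times mean-square feature sensitivity is asymptotically at least $\mathrm{MLS}(f^*)^2/4$, and this is attained (Theorem 3.5).

**Paper organization.** Section 2 sets up the problem. Section 3 states the results and explains their mechanisms, and Section 4 evaluates them on examples. Section 5 discusses their scope. The longer proofs are in the appendices.

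## 2 Background and setup

Let $x$ be uniform on $X=[0,1]^M$. Fix a nonconstant, continuous, piecewise affine (CPA) target $f^*:X\to\mathbb R^N$ with finitely many pieces. These are exactly the nonconstant functions that ReLU networks compute. A network with $H$ hidden layers, of arbitrary finite widths, is
$$h_0=x,\qquad h_l=\mathrm{ReLU}(W_lh_{l-1}+c_l),\qquad g=h_H,\qquad f=Ag+b .$$
We call $g$ the *features* and write $a_j$ for the columns of $A$. Every preactivation is required to be nonzero almost everywhere, so no convention for $\mathrm{ReLU}'(0)$ is needed.

When $f=f^*$, the loss $\frac12\mathbb E\|f-f^*\|^2$ has a second-order expansion in the parameters $\theta$. The trace of its Hessian is
$$S=\mathbb E\|\nabla_\theta f\|_F^2=N(1+\mathbb E\|g\|^2)+\sum_{l=1}^H\mathbb E\big[\|J_l\|_F^2(1+\|h_{l-1}\|^2)\big],\tag{1}$$
where $J_l$ is the Jacobian of $f$ with respect to the $l$-th preactivation.

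We apply the metrics of Chen et al. to hidden layers. Let $V_k$ denote the product of the $k$ largest singular values of a matrix, and put
$$\mathrm{MLS}(h)=\mathbb E\|\nabla_xh\|_2,\qquad \mathrm{RMS}(h)=(\mathbb E\|\nabla_xh\|_2^2)^{1/2},\qquad \mathrm{LVR}_k(h)=\mathbb E\,V_k(\nabla_xh).$$

Let $b_*$ be the geometric median of the target, that is, the minimizer of $\mathbb E\|f^*-b\|$. It is unique. Indeed, the objective is strictly convex unless the law of $f^*$ lies on a line, and in that case the law has an interval as its support and hence a unique median. Set
$$R=\mathbb E\|f^*-b_*\|,\qquad S_*=N+2\sqrt N R .$$

Write $y=f-b=\|y\|\hat y$ with $\|\hat y\|=1$, and define the *defect*
$$e(x)=\sum_{j:\,g_j(x)>0}\big\|N^{-1/4}a_j-N^{1/4}g_j(x)\hat y(x)\big\|^2 .$$

**Lemma 2.1.** *Every network computing $f^*$ satisfies*
$$S-S_*\ \ge\ 2\sqrt N\,(\mathbb E\|y\|-R)+\sqrt N\,\mathbb Ee+\sum_{l<H}\mathbb E\|J_l\|_F^2 .\tag{2}$$

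*Proof.* Expanding the squares gives $\sqrt N e=\|J_H\|_F^2+N\|g\|^2-2\sqrt N\|y\|$. Substitute this in (1) and drop the terms containing $\|h_{l-1}\|^2$. ∎

This is the Cauchy–Schwarz bound of Wen et al. (2023, Section 4.1), applied to the last hidden bias and with its remainder retained. All terms on the right of (2) are nonnegative.

**Definition 2.2.** The **flatness–compression frontier** $K(\varepsilon)$ is the infimum of $\mathrm{MLS}(g)$ over networks with $H$ hidden layers that compute $f^*$ and have $S\le S_*+\varepsilon$. We define $K_2(\varepsilon)$ in the same way with $\mathrm{RMS}(g)$.

We fix any depth $H\ge H_0(M)$, where $H_0$ is given in Appendix A. The upper bounds below then show that $S_*$ is the infimum of the sharpness. The lower bounds hold at every depth. Constants $c,C>0$ may depend on $f^*$, but not on $\varepsilon$.

## 3 From flatness to expansion of representations

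### 3.1 Excess sharpness bounds local volumes from below

A flat network responds weakly to its hidden layers. Its response to the input is prescribed by the target, so the hidden layers have to supply the difference.

**Proposition 3.1.** *Suppose that $f=f^*$ and $S\le S_*+\varepsilon$. For every $l<H$ and $k\ge1$,*
$$\mathrm{LVR}_k(h_l)\ \ge\ (k/\varepsilon)^{k/2}\Big(\mathbb E\,V_k(\nabla f^*)^{2/(k+2)}\Big)^{(k+2)/2}.$$
*For $l=H$ the same holds with $\Pi\nabla f^*$ in place of $\nabla f^*$, where $\Pi=I-\hat y\hat y^\top$.*

*Proof.* We have $\nabla f=J_l\nabla h_l$. Submultiplicativity of $V_k$ and the AM–GM inequality give
$$V_k(\nabla f)\le(\|J_l\|_F^2/k)^{k/2}\,V_k(\nabla h_l).$$
Raise this to the power $2/(k+2)$, then apply Hölder's inequality and (2). For $l=H$, use $\Pi\nabla f=\Pi J_H\nabla g$ and $\|\Pi J_H\|_F^2\le\sqrt Ne$. ∎

In particular, $\mathrm{MLS}(h_l)\ge c\varepsilon^{-1/2}$ for $l<H$. For the features themselves this argument gives nothing when $N=1$, and it never gives the optimal order of their MLS.

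### 3.2 Radial targets have an exact quarter-power law

**Definition 3.2.** The target is **radial** if, at almost every $x$ with $f^*(x)\ne b_*$, the columns of $\nabla f^*(x)$ are parallel to $f^*(x)-b_*$. Otherwise it is **turning**.

Every scalar target is radial. A target whose Jacobian has rank at least two on some piece is turning.

**Theorem 3.3.** *If $f^*$ is radial, then as $\varepsilon\to0$,*
$$K(\varepsilon)=\frac{1+o(1)}{N^{1/8}(12\varepsilon)^{1/4}}\left(\mathbb E\,\frac{\|\nabla f^*\|_2^{4/5}}{\|f^*-b_*\|^{1/5}}\right)^{5/4}.$$
*The integrand is taken to be zero where $\nabla f^*=0$.*

The proof is in Appendix C. To see the mechanism, take $N=1$. Zero defect forces each $g_j$ to equal either $0$ or $|a_j|$. The output then changes only when neurons switch, and a switch that changes it by $\eta$ moves the features by $\sqrt\eta$. A defect of $\varepsilon$ leaves room for steps of size $\eta\asymp\sqrt\varepsilon$. Crossing the range of the target therefore moves the features a distance of order $\sqrt\eta/\eta\asymp\varepsilon^{-1/4}$.

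The same competition between square-root jump costs and quadratic fidelity, with the same exponent $4/5$, governs staircasing for the Perona–Malik functional (Gobbino and Picenni, 2022).

### 3.3 Turning targets pay at every scale

**Theorem 3.4.** *If $f^*$ is turning, then for all small $\varepsilon$,*
$$c\,\frac{\log^{3/2}(1/\varepsilon)}{\sqrt\varepsilon}\ \le\ K(\varepsilon)\ \le\ C\,\frac{\log^{3/2}(1/\varepsilon)}{\sqrt\varepsilon}.$$

The proof is in Appendix D. The construction writes the output in binary and devotes one active neuron to each of $n\asymp\log(1/\varepsilon)$ scales. Each scale receives a defect budget of $\varepsilon/n$ and contributes $\sqrt{n/\varepsilon}$ to the MLS. The lower bound uses Hardy's inequality to show that no network can reuse its budget across scales.

### 3.4 An uncertainty principle for mean-square sensitivity

MLS does not charge for the speed at which a neuron switches. RMS does, which changes the exponent.

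**Theorem 3.5.** *If $N=1$, then as $\varepsilon\to0$,*
$$K_2(\varepsilon)=(1+o(1))\,\frac{\mathrm{MLS}(f^*)}{2\sqrt\varepsilon}.$$

Thus the output MLS, which Chen et al. bound from above, is the optimal constant in a lower bound for the features. The proof, in Appendix E, treats the defect as a double-well potential and adapts the argument of Modica and Mortola (1977).

## 4 Examples

For $f^*(x)=x_1$ we have $b_*=1/2$ and $S_*=3/2$. Theorems 3.3 and 3.5 give
$$K(\varepsilon)\sim(5/4)^{5/4}(6\varepsilon)^{-1/4},\qquad K_2(\varepsilon)\sim\frac1{2\sqrt\varepsilon}.$$
For the autoencoding target $f^*(x)=x$ with $M\ge2$, Theorem 3.4 applies. Proposition 3.1 adds that the volumetric ratio $\mathrm{LVR}_M(h_l)$ is at least $(M/\varepsilon)^{M/2}$ for every $l<H$. Even linear targets therefore force unbounded expansion.

## 5 Discussion: connection to compression and neural collapse

Our results do not contradict the inequalities of Chen et al. Their penultimate-layer bound needs a feature width of at most $N$. Approaching $S_*$ needs unbounded width, because by (3) below $\|y\|$ must be approximated by a quantity that depends only on the active set. In this wide regime, the interpretation of flatness as compression fails for every nonconstant target.

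The geometry also differs from neural regression collapse, in which weight decay confines the features to a low-dimensional subspace (Andriopoulos et al., 2024). At two inputs with zero defect, the features have disjoint supports unless the directions $\hat y$ agree. Finitely many separated classes can accommodate this, but continuously varying labels cannot. Petzka et al. (2021) likewise identified locally constant labels as an implicit assumption in the use of flatness.

The theorems concern the population loss and the limit of least sharpness. Lemma 2.1 also holds for an empirical distribution, but the rates use a continuum of inputs. We make no claim about Jacobians at finitely many training points, or about how close an optimizer comes to $S_*$. Compression at moderate sharpness, as observed in the classification experiments of Chen et al., is compatible with our results.

## 6 Summary and Conclusion

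Among deep ReLU networks computing a fixed nonconstant function, the least sharpness can be approached only by expanding every hidden representation without bound. For the penultimate layer, the optimal rate depends on a single property of the target: whether it turns around its geometric median. The leading constant in the turning case remains open.

## Appendix A. Reduction to the last hidden layer

From now on, rename $N^{-1/4}A$ and $N^{1/4}g$ as $A$ and $g$. A **head** is a triple $(A,b,g)$ with $g$ Lipschitz and coordinatewise nonnegative, and $Ag+b=f^*$. Its defect and its **cost** are
$$e=\sum_{g_j>0}\|a_j-g_j\hat y\|^2,\qquad \mathcal C=\mathbb E\sum_{g_j>0}(g_j^2+\|a_j\|^2)-2R=\mathbb Ee+2(\mathbb E\|y\|-R).$$
By (2), a network with $S\le S_*+\varepsilon$ gives a head with $\mathcal C\le\varepsilon/\sqrt N$. The next two lemmas give the converse, up to arbitrarily small errors.

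**Lemma A.1.** *There is $H_0(M)$ with the following property. For every $H\ge H_0$ and every head with CPA $g$, there is a sequence of networks with $H$ hidden layers computing $f^*$ such that $S\to S_*+\sqrt N\mathcal C$. Their last hidden layers are $(N^{-1/4}g,g')$, where $\mathrm{Lip}(g')\to0$.*

*Proof.* Undo the normalization and delete neurons that vanish identically. Give neuron $j$ the preactivation
$$g_j-\mathrm{dist}_\infty\big(x,\overline{\{g_j>0\}}\big),$$
which is CPA, is nonzero almost everywhere, and has positive part $g_j$. Let $Z$ be the vector of these preactivations together with $y$. Let $n\to\infty$; implied constants may depend on the head.

*Step 1: padding.* We prescribe each neuron's preactivation and its bias separately. Step 2 supplies their difference. The original neurons get bias $0$.

Fix $B>\max\|y\|$. Choose a translate of $\frac1n\mathbb Z$ that avoids the values which any $y_i$ takes on a set of positive measure. For each $i\le N$, add the following pairs of neurons. The two members of a pair have outgoing weights $\mathbf e_i/n$ and $-\mathbf e_i/n$.

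- For each $t\in(-B,B)$ in the translate, add a pair with common preactivation $(y_i-t)/n$ and biases $1$ and $0$.
- Add one pair with common preactivation $1/n$ and biases $-Bn$ and $0$.

The pairs cancel in the output. They add $O(1/n)$ to $\|g\|^2$ and to $\|A\|_F^2$, and their joint Lipschitz constant is $O(n^{-1/2})$.

Let $z$ and $c$ be the full preactivation and bias vectors. Then $z=LZ+z_0$ with $\|L\|_2=O(1)$. For $J_H=A\,\mathrm{diag}(\mathbf 1_{z>0})$ we have $J_Hz=y$. Counting the thresholds below $y_i$ gives $J_Hc=y+O(1/n)$. Hence
$$J_H(x)\,(z(x)-c)=O(1/n).$$

*Step 2: local coordinates.* Take the Kuhn triangulation of $X$ with mesh $1/n$. Its nodal basis (see Yarotsky, 2018) is
$$\phi_p=\mathrm{ReLU}\big(1-\max(0,t_1,\dots,t_M)+\min(0,t_1,\dots,t_M)\big),\qquad t=n(x-p).$$
Put $\psi=n\big(Z-\sum_pZ(p)\phi_p\big)+C_0\mathbf 1$, with $C_0$ independent of $n$ and large enough that $\psi\ge\mathbf 1$. The vector $\chi=(\phi,\psi)$ has norm $O(1)$. Since $\sum_p\phi_p=1$,
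$$z=c+\sum_p\Big(z(p)-c-\frac{C_0}nL\mathbf 1\Big)\phi_p+\frac1nL\psi .$$
This defines the last hidden layer as a function of $\chi$. At most $M+1$ of the $\phi_p$ are positive at $x$, and their vertices lie within $O(1/n)$ of $x$. By Step 1, the Jacobian of $f$ with respect to the positive coordinates of $\chi$ is $O(1/n)$.

*Step 3: copying $\chi$.* A layer can copy $\chi$ by the rules
$$\psi\mapsto\mathrm{ReLU}(\psi),\qquad \phi_p\mapsto\mathrm{ReLU}\Big(\phi_p-\sum_{p'}\phi_{p'}\Big),$$
where $p'$ runs over the vertices that share no simplex with $p$. Inside a simplex containing $p$, the second preactivation is $\phi_p>0$. Inside any other simplex it is negative, because some vertex of that simplex is not adjacent to $p$. Indeed, adjacent vertices have different values of $n\sum_ip_i$ modulo $M+1$, so no $M+2$ vertices are pairwise adjacent. Consequently, $\|J_l\|_F=O(1/n)$ at every copying layer.

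*Step 4: computing $\chi$.* Every CPA function of $M$ variables is a finite signed sum of maxima of at most $M+1$ affine functions (Wang and Sun, 2005). We may take the functions within each maximum to be distinct. As in Arora et al. (2018), evaluate each maximum by a binary tree, using
$$\max(u,u')=\mathrm{ReLU}(u-u')+\mathrm{ReLU}(u'+C')-C'.$$
Large offsets $C'$ also carry values across layers. Here $u\ne u'$ almost everywhere, since they are maxima over disjoint sets of affine functions. The same procedure computes the $\phi_p$, whose preactivations have no constant piece.

With one final copying step for $\phi$, we obtain $\chi$ at layer $q=\lceil\log_2(M+1)\rceil+2$. These layers have widths $O(n^M)$ and parameters $O(n)$. Hence $\|h_l\|$ and $\|J_l\|_F$ are $O(n^\nu)$ for $l\le q$, for some positive integer $\nu=\nu(M)$. Layers $q+1,\dots,H-1$ copy $\chi$.

*Step 5: rescaling.* Let $H_0=q+2+2q(2\nu+1)$. By homogeneity, we may multiply $h_l$ by $\lambda_l$ without changing $f$, where
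$$\lambda_l=n^{(2\nu+1)l}\ \ (0\le l<q),\qquad \lambda_l=n^{(H-2-l)/2}\ \ (q\le l<H),\qquad\lambda_H=1.$$
The $l$-th summand of (1) becomes
$$\lambda_l^{-2}\,\mathbb E\big[\|J_l\|_F^2(1+\lambda_{l-1}^2\|h_{l-1}\|^2)\big].$$
This is $O(n^{-2})$ for $l\le q$ and $O(1/n)$ for $q<l<H$. For $l=H$ it is $\mathbb E\|J_H\|_F^2+O(1/n)$. ∎

A **broken head** is defined like a head, except that $g$ is affine on the cells of a finite polyhedral partition and may jump between cells. Its *variation* is $\mathbb E\|\nabla g\|_2$ plus the integral of the norm of the jump over the interfaces.

**Lemma A.2.**

*(i) Suppose that $g^{(n)}\ge0$ are Lipschitz and $A^{(n)}g^{(n)}+b\to f^*$ in $W^{1,2}$. Then there are CPA heads whose cost, MLS and RMS exceed those of $(A^{(n)},g^{(n)})$ by at most $o(1)$. Here cost is given by its first formula.*

*(ii) For every broken head, there are CPA heads whose cost and MLS exceed its cost and variation by arbitrarily little.*

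*Proof.* (i) Replace each coordinate $g_j$ by the interpolant of $(g_j-\tau)_+$ on a fine Kuhn grid. For a fine enough grid this does not enlarge the set where the coordinate is positive. It converges to $g_j$ in $W^{1,2}$ as first the mesh and then $\tau$ tend to zero. So we may assume that $g^{(n)}$ is CPA.

The residual $r=f^*-b-A^{(n)}g^{(n)}$ is then CPA, with $\lambda^2:=\|r\|_{W^{1,2}}\to0$. If $r\neq0$, add $2N$ neurons with weights $\pm\lambda\mathbf e_i$ and activations $(r_i)_\pm/\lambda$. They restore the exact fit, add $O(\lambda^2)$ to the cost, and add $O(\lambda)$ to MLS and RMS.

(ii) Extend $g$ by even reflection and convolve it with a radial mollifier. By convexity of the norm, the MLS of the result is at most the variation. The sets $\{g_j>0\}$ are polyhedral, so their measures grow by $o(1)$. The output is the mollification of $f^*$, and (i) applies. ∎

It therefore suffices to prove the theorems for heads with $\mathcal C\le\varepsilon$. To return to networks, replace $\varepsilon$ by $\varepsilon/\sqrt N$ and multiply sensitivities by $N^{-1/4}$. For such heads, $\mathbb Ee\le\varepsilon$, and $b\to b_*$ as $\varepsilon\to0$ by uniqueness of the median. In all constructions we take $b=b_*$.

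## Appendix B. Features with small defect move by jumps

Write $a_j=\alpha_ju_j$ with $\alpha_j\ge0$ and $\|u_j\|=1$. Let $P(x)=\{j:g_j(x)>0\}$, and give a set $Q$ of neurons the *mass* $m(Q)=\sum_{j\in Q}\alpha_j^2$. Put
$$v(x)=(\alpha_j\mathbf 1_{j\in P(x)})_j,\qquad s(x)=m(P(x)).$$
We have
$$e=\sum_{j\in P}\big[(g_j-\alpha_j)^2+2\alpha_jg_j(1-\langle u_j,\hat y\rangle)\big],\qquad\|y\|=\sum_{j\in P}\alpha_jg_j\langle u_j,\hat y\rangle .$$
With Cauchy–Schwarz, these identities give
$$\|g-v\|^2\le e,\qquad\big|\|y\|-s\big|\le\sqrt{se}+e/2.\tag{3}$$
Also,
$$\|v(x)-v(x')\|^2=m\big(P(x)\triangle P(x')\big)\ge|s(x)-s(x')|.\tag{4}$$

**Lemma B.1.** *Restrict a head to a segment, parametrized by $t\in I$, on which $\int_Ie\le C\varepsilon$. Let $\Lambda$ be the length of the curve $g$, and let $\kappa=\varepsilon^{3/10}$. There are a compact set $G\subset I$ and points $\min G=t_0<\dots<t_k$ of $G$ such that, as $\varepsilon\to0$:*

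1. *$|I\setminus G|=o(1)$, and on $G$ we have $e\le\varepsilon^{2/3}$ and $s=\|y\|+o(1)$.*
2. *If $t\in G$ and $t_i$ is the last selected point with $t_i\le t$, then $\|v(t)-v(t_i)\|<\kappa$.*
3. *The jumps $d_i=\|v(t_i)-v(t_{i-1})\|$ satisfy $\sum_id_i\le(1+o(1))\Lambda$.*

*Proof.* The set $\{e>\varepsilon^{2/3}\}$ has measure $O(\varepsilon^{1/3})$. Split its complement according to the finitely many values of $P$. Let $G$ be a union of compact subsets of these parts, of nearly full measure. Together with (3), this gives the first claim.

Let $t_i$ be the first point of $G$ after $t_{i-1}$ at which $\|v-v(t_{i-1})\|\ge\kappa$. The process terminates because the compact parts are at positive distances from one another. Finally, (3) gives
$$\|g(t_i)-g(t_{i-1})\|\ge d_i-2\varepsilon^{1/3}\ge(1-2\varepsilon^{1/30})\,d_i .\qquad∎$$

## Appendix C. Proof of Theorem 3.3

Since $f^*$ is radial, $X$ splits into finitely many polytopes on each of which $f^*-b_*=\rho u$, with $u$ a fixed unit vector and $\rho\ge0$ affine. Put
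$$\gamma=\|\nabla\rho\|=\|\nabla f^*\|_2,\qquad I_*=\mathbb E\big[\gamma^{4/5}(12\rho)^{-1/5}\big]\in(0,\infty).$$
We show that the least MLS of a head of cost at most $\varepsilon$ is $(1+o(1))I_*^{5/4}\varepsilon^{-1/4}$.

### C.1 Lower bound

Take a sequence of heads with $\mathcal C\le\varepsilon\to0$. In a polytope with $\gamma>0$, consider a segment parallel to $\nabla\rho$ on which $\rho$ runs from $r_0>0$ to $r_1$. Since $b\to b_*$, we may parametrize it by $t=\|y\|\in I$, and $dt/d\rho\to1$ uniformly. We claim that for every $\beta>0$,
$$\liminf\Big(\varepsilon^{1/4}\Lambda+\frac{\beta r_1}\varepsilon\int_Ie\,dt\Big)\ge(r_1-r_0)\,c_\beta,\tag{5}$$
where
$$c_\beta=\min_{\eta>0}\Big(\eta^{-1/2}+\frac{\beta\eta^2}{12}\Big)=\frac54\Big(\frac\beta3\Big)^{1/5}.$$

We may pass to a subsequence on which $\int e=O(\varepsilon)$ and apply Lemma B.1. Let $\Sigma=\{s(t_i)\}_i$. Since $\kappa^2=o(\sqrt\varepsilon)$, (3) and (4) give, uniformly on $G$,
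$$\mathrm{dist}(t,\Sigma)\le\sqrt{(r_1+o(1))\,e(t)}+o(\sqrt\varepsilon).$$
Hence, for each fixed $T$,
$$\int_I\min\{\mathrm{dist}(t,\Sigma)^2,T^2\varepsilon\}\,dt\le r_1\int_Ie+o(\varepsilon).\tag{6}$$

The sequence $s(t_i)$ connects all points of $\Sigma$. For any increasing function of distance, a minimum spanning tree of a finite subset of the line joins consecutive points. Therefore, summing over the lengths $\ell$ of the gaps of $\Sigma$,
$$\sum\sqrt\ell\le\sum_i|s(t_i)-s(t_{i-1})|^{1/2}\le\sum_id_i\le(1+o(1))\Lambda .\tag{7}$$

Choose $T$ with $\beta T^2/3\ge c_\beta$. Add $\varepsilon^{1/4}$ times the left side of (7) to $\beta/\varepsilon$ times the left side of (6), and consider each component of $I\setminus\Sigma$.

- A full gap of length $\ell=\eta\sqrt\varepsilon$ with $\eta\le2T$ contributes $\ell(\eta^{-1/2}+\beta\eta^2/12)\ge c_\beta\ell$.
- A longer full gap contributes at least $\beta T^2\ell/3\ge c_\beta\ell$.
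- Each of the at most two end components, of length $\ell$, contributes at least $c_\beta(\ell-2T\sqrt\varepsilon)$.

This proves (5).

Now fix $\lambda>0$ and take $\beta=\lambda/(\gamma r_1)$. Arc length on the segment is $d\rho/\gamma$. Subdivide each line into short segments, apply (5) to each, and integrate over parallel lines using Fatou's lemma. We obtain
$$\liminf\Big(\varepsilon^{1/4}\mathrm{MLS}(g)+\frac\lambda\varepsilon\mathbb Ee\Big)\ge\frac54(4\lambda)^{1/5}I_* .$$
Since $\mathbb Ee\le\varepsilon$, the choice $4\lambda=I_*^{5/4}$ gives $\liminf\varepsilon^{1/4}\mathrm{MLS}(g)\ge I_*^{5/4}$.

### C.2 Upper bound

We build a broken head with separate neurons for each polytope. Where $\rho$ is constant, use one neuron with weight $\sqrt\rho\,u$ and activation $\sqrt\rho$. It has zero defect.

On any other polytope, take levels $s_k=(hk)^{5/3}$, where $h\asymp\sqrt\varepsilon$ is chosen below. Let $\alpha_j=\sqrt{s_j-s_{j-1}}$ and $a_j=\alpha_ju$. If $s_k$ is the level nearest to $\rho(x)$ among those with $k\ge1$, set
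$$g_j(x)=\frac{\rho(x)}{s_k}\,\alpha_j\mathbf 1_{j\le k}.$$
The fit is exact, and $e=(\rho-s_k)^2/s_k$. The features are bounded, and between jumps $\|\nabla g\|_2=\gamma/\sqrt{s_k}\le C\rho^{-1/2}$. These gradients and the jumps between polytopes contribute $O(1)$ to the variation. The jump from $k$ to $k+1$ has squared norm
$$\rho^2\big(s_k^{-1}-s_{k+1}^{-1}\big)=(1+O(1/k))(s_{k+1}-s_k).$$

The spacing of the levels near $\rho$ is asymptotic to $\ell(\rho)=\frac53h\rho^{2/5}$. On each of these polytopes, $\rho$ has a bounded, piecewise continuous density. Riemann sums therefore give
$$\mathbb Ee\sim\mathbb E\frac{\ell(\rho)^2}{12\rho},\qquad\text{variation}\sim\mathbb E\frac{\gamma}{\sqrt{\ell(\rho)}},$$
with expectations restricted to $\{\gamma>0\}$. Near $\rho=0$, both normalized sums are dominated by the integrable function $C\rho^{-1/5}$.

Choose $h$ on each polytope so that $\ell(\rho)=\sqrt{\varepsilon/I_*}\,(12\gamma\rho)^{2/5}$. The cost is then asymptotic to $\varepsilon$, and the variation to $I_*^{5/4}\varepsilon^{-1/4}$. Decrease $\varepsilon$ by a factor $1-o(1)$ and apply Lemmas A.2 and A.1. ∎

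## Appendix D. Proof of Theorem 3.4

### D.1 Lower bound

Since $f^*$ is turning and $b\to b_*$, there is a fixed box, made of parallel segments $t\in[0,1]$, on which for all small $\varepsilon$ the map $y$ is affine and
$$c\le\|y(t)\|\le C,\qquad\|\Pi_t\,y(t')\|\ge c|t-t'|.$$
Here $\Pi_t=I-\hat y(t)\hat y(t)^\top$. At least half of the segments satisfy $\int e\le C\varepsilon$. It suffices to show that $\Lambda\ge c\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$ on each of them. Fix one and apply Lemma B.1.

*Step 1: a budget shared by all scales.* Let $\varphi_j(t)=\|\Pi_tu_j\|$, so that $\sum_{j\in P(t)}\alpha_j^2\varphi_j(t)^2\le e(t)$. Let $\varphi_t^*$ be the decreasing rearrangement of $(\varphi_j(t))_{j\in P(t)}$ with respect to mass, extended by zero. Put $\Phi_t(\mu)=\int_0^\mu\varphi^*_t$. Then
$$\sum_{j\in Q}\alpha_j^2\varphi_j(t)\le\Phi_t(m(Q))\qquad\text{for every }Q\subset P(t).$$
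The ratio $\Phi_t(\mu)/\mu$ is nonincreasing, so Hardy's inequality gives
$$\sum_{\sigma\in2^{\mathbb Z}}\frac{\Phi_t(\sigma^2)^2}{\sigma^2}\le\frac43\int_0^\infty\Big(\frac{\Phi_t(\mu)}\mu\Big)^2d\mu\le\frac{16}3\,e(t).\tag{8}$$

*Step 2: turning requires switching.* Let $w(t)=\sum_{j\in P(t)}\alpha_j^2u_j$. Then $w-y=\sum_{j\in P}(\alpha_j-g_j)a_j$, and Cauchy–Schwarz gives
$$\|w-y\|\le\sqrt{se},\qquad\|\Pi_tw(t)\|\le e(t).$$
Let $t$ and $t'=t+\Delta$ lie in $G$, with $\Delta>0$. The component of $w(t')$ along $\hat y(t')$ is bounded below by a positive constant, so $\|\Pi_tw(t')\|\ge c\Delta-e(t')$. Hence
$$c\Delta\le e(t)+e(t')+\sum_{j\in P(t)\triangle P(t')}\alpha_j^2\varphi_j(t).$$
For $j\in P(t')\setminus P(t)$, use $\varphi_j(t)\le\varphi_j(t')+C\Delta$. Suppose that $m(P(t)\triangle P(t'))\le\sigma^2$, where $\sigma$ is at most a small constant $\sigma_0$. The resulting term $C\Delta\sigma^2$ can be absorbed on the left, and we get
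$$c\Delta\le e(t)+e(t')+\Phi_t(\sigma^2)+\Phi_{t'}(\sigma^2).\tag{9}$$

*Step 3: one scale.* There are $n\asymp\log(1/\varepsilon)$ dyadic numbers $\sigma\in[2\kappa,\sigma_0]$. For each of them define
$$D_\sigma=1+\frac1\sigma\sum_i\min(d_i^2,\sigma^2),\qquad\Delta=\frac\sigma{20D_\sigma}.$$
The function $t\mapsto\sum_{t<t_i\le t+\Delta}\min(d_i^2,\sigma^2)$ has integral at most $\sigma^2/20$. It therefore exceeds $\sigma^2/2$ on a set of measure at most $1/10$. Outside this set none of its terms is truncated. If also $t,t+\Delta\in G$, the triangle inequality for $m(\cdot\triangle\cdot)$ gives
$$m\big(P(t)\triangle P(t+\Delta)\big)\le2\kappa^2+\sigma^2/2\le\sigma^2 .$$
Thus (9) holds on a set of $t$ of measure at least $1/2$. Integrate it, divide by $\sigma$, and square:
$$D_\sigma^{-2}\le C\frac{\varepsilon^2}{\sigma^2}+C\int_0^1\frac{\Phi_t(\sigma^2)^2}{\sigma^2}\,dt .$$

*Step 4: all scales.* By (8) and $\varepsilon^2/\kappa^2\le\varepsilon$, we have $\sum_\sigma D_\sigma^{-2}\le C\varepsilon$. Moreover, $\sum_{\sigma\in2^{\mathbb Z}}\min(d^2,\sigma^2)/\sigma\le4d$ for every $d\ge0$. Hence $\sum_\sigma D_\sigma\le n+8\Lambda$ for small $\varepsilon$. By Hölder's inequality,
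$$n\le\Big(\sum_\sigma D_\sigma\Big)^{2/3}\Big(\sum_\sigma D_\sigma^{-2}\Big)^{1/3}\le(n+8\Lambda)^{2/3}(C\varepsilon)^{1/3}.$$
It follows that $\Lambda\ge cn^{3/2}\varepsilon^{-1/2}$.

### D.2 Upper bound

Fix a small $\delta>0$. Cover the range of $y$ by the central cube $\|y\|_\infty\le\delta^2$ and the shells
$$4^{k-1}\delta^2<\|y\|_\infty\le4^k\delta^2,\qquad1\le k\le n,$$
where $4^n\delta^2\asymp1$. Let $y^{(i)}$ be $y$ rounded down coordinatewise to the grid $2^i\delta^2\mathbb Z^N$.

On shell $k$, put $\lambda_i=4^{i-k}$ for $0\le i<k$, and $\lambda_k=1-\sum_{i<k}\lambda_i\ge2/3$. Define
$$w_i=\lambda_iy^{(k)}+y^{(i)}-y^{(i+1)}\quad(i<k),\qquad w_k=\lambda_ky^{(k)} .$$
These vectors sum to $y^{(0)}$. Because the grids are nested, $w_i$ depends only on the shell and on $y^{(i)}$. For each shell, level $i$ and value of $y^{(i)}$ with $w_i\neq0$, introduce a neuron with weight $w_i/\sqrt{\|w_i\|}$. Its activation is $\sqrt{\|w_i\|}$ on the corresponding inputs and zero elsewhere.

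The remainder $r$ equals $y-y^{(0)}$ on the shells and $y$ on the central cube, so $\|r\|_\infty\le\delta^2$. Represent it by $2N$ neurons with weights $\pm\delta\mathbf e_j$ and activations $(r_j)_\pm/\delta$. This completes a broken head.

*Cost.* Write $w_i=\lambda_iy+\zeta_i$. Then $\|\zeta_i\|\le C2^i\delta^2$ and $\lambda_i\|y\|\asymp4^i\delta^2$. The defect of the active neuron at level $i$ is
$$2(\|w_i\|-\langle w_i,\hat y\rangle)\le\frac{\|\zeta_i\|^2}{\lambda_i\|y\|}\le C\delta^2,$$
where we used $2\|w_i\|\le\|w_i\|^2/a+a$ with $a=\lambda_i\|y\|$. The remainder neurons add $O(\delta^2)$. Thus $\mathcal C\le Cn\delta^2$.

*Variation.* Since $f^*$ has finitely many pieces, the sets $\{y_j>t\}$ and $\{y_j\ge t\}$ have boundary area at most $C$, uniformly in $t$. The level-$i$ neurons of shell $k$ jump across at most $C4^k2^{-i}$ such boundaries, and each jump has norm at most $C2^i\delta$. Together, all levels and shells contribute at most
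$$C\sum_{k\le n}(k+1)4^k\delta\le Cn/\delta .$$
The remainder neurons have gradients $O(1/\delta)$, and jumps of size $O(\delta)$ across $O(\delta^{-2})$ boundaries. The total variation is therefore at most $Cn/\delta$.

Take $\delta^2=c\varepsilon/\log(1/\varepsilon)$ with $c$ small, and apply Lemmas A.2 and A.1. ∎

## Appendix E. Proof of Theorem 3.5

### E.1 Lower bound

Let $F=\sum_j\mathrm{sgn}(a_j)(\alpha_jg_j-g_j^2/2)$. Then
$$\nabla F=\sum_{j\in P}\mathrm{sgn}(a_j)(\alpha_j-g_j)\nabla g_j,\qquad2F-y=\sum_{j\in P}\mathrm{sgn}(a_j)(\alpha_j-g_j)g_j .$$
So $\|\nabla F\|\le\sqrt e\,\|\nabla g\|_2$ and $|2F-y|\le\sqrt e\,\|g\|$.

Let $\xi$ be a smooth vector field with $\|\xi\|\le1$, compactly supported in the interior of $X$. Integrating by parts, and using $\mathbb E\|g\|^2\le2R+\varepsilon$, we get
$$\begin{aligned}\mathbb E\langle\nabla f^*,\xi\rangle&=2\,\mathbb E\langle\nabla F,\xi\rangle+\mathbb E[(2F-y)\,\mathrm{div}\,\xi]\\&\le\sqrt\varepsilon\,\Big(2\,\mathrm{RMS}(g)+\sqrt{2R+\varepsilon}\,\|\mathrm{div}\,\xi\|_\infty\Big).\end{aligned}$$
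Let $\varepsilon\to0$ and then take the supremum over $\xi$. This gives $\liminf2\sqrt\varepsilon\,K_2(\varepsilon)\ge\mathrm{MLS}(f^*)$.

### E.2 Upper bound

For $T>0$, let $\Theta$ be the translate of
$$s\mapsto\min\Big\{1,\ \frac{(1-\exp(-s))_+}{1-\exp(-T)}\Big\}$$
for which $\int(\Theta-\mathbf 1_{s>0})\,ds=0$. It equals $0$ below $-T$ and $1$ above $T$. The integrals $p_T=\int_{\Theta>0}(1-\Theta)^2$ and $q_T=\int(\Theta')^2$ both tend to $1/2$ as $T\to\infty$.

Fix a smooth function $\omega>0$ on $X$ and a number $B>1+\max|y|$. For small $\delta$ put $\tau=\delta T\max\omega$. For each $t$ in a grid of spacing $\eta$ in $[\tau,B]$, use a neuron with weight $\sqrt\eta$ and activation
$$\sqrt\eta\;\Theta\Big(\frac{y-t}{\delta\omega}\Big).$$
These neurons are active only where $y>0$. As $\eta\to0$, their output converges in $W^{1,2}$ to
$$U=\delta\omega\int_{-\infty}^{(y-\tau)/(\delta\omega)}\Theta(s)\,ds .$$

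The function $y_+-U$ takes values in $[0,\tau]$ and has gradient $O(1)$. It equals $0$ where $y\le0$, and $\tau$ where $y\ge2\tau$. Represent it by one more neuron, of weight $\sqrt\tau$. This neuron has defect $O(\delta)$ and squared gradient $O(1/\delta)$. Both vanish almost everywhere outside $\{0<y<2\tau\}$, a set whose measure tends to zero.

Treat $y_-$ symmetrically. Let $\eta\to0$ and apply Lemma A.2(i). Substituting $s=(\pm y-t)/(\delta\omega)$ in the limiting integrals, and bounding the operator norm by the Frobenius norm, we obtain CPA heads with
$$\mathcal C\le\delta\,\big(p_T\,\mathbb E\omega+o(1)\big),\qquad\mathrm{RMS}(g)^2\le\frac1\delta\Big(q_T\,\mathbb E\frac{\|\nabla f^*\|^2}\omega+o(1)\Big)$$
as $\delta\to0$. By Lemma A.1,
$$\limsup_{\varepsilon\to0}\varepsilon K_2(\varepsilon)^2\le p_Tq_T\,\mathbb E\omega\;\mathbb E\frac{\|\nabla f^*\|^2}\omega .$$
For $\beta>0$, let $\omega\ge\beta$ converge boundedly and almost everywhere to $\|\nabla f^*\|+\beta$. Then let $\beta\to0$ and $T\to\infty$. The right side tends to $\mathrm{MLS}(f^*)^2/4$. ∎
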